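\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lc}{\bar{\mathcal L}_{\rm contr}}
\newcommand{\Lm}{\bar{\mathcal L}_{\rm mCE}}
\newcommand{\head}[1]{\medskip\noindent\textbf{\textit{#1}}}

\title{Sharp Augmentation Overlap Bounds and a Critical\\ Temperature for Contrastive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The augmentation overlap theorem of Zhang, Wang and Wang bounds the gap between the downstream loss and the contrastive loss by $O(D\varepsilon+\sqrt\alpha+M^{-1/2})$. Here $D$ is the intra-class path length, $\varepsilon$ the alignment error, $\alpha$ the label error and $M$ the number of negative samples. We show that in their setting the gap lies between $-\varepsilon^2/2$ and $D^2\varepsilon^2/2+3/(2M)$, and that each term has the optimal order. We then treat every inverse temperature $\beta$. We find the largest possible gap exactly as $M\to\infty$, and the cost of a finite $M$ up to an absolute constant. For $\beta\ge1$ this cost has order $\log(1+e^\beta/M)$, where the previous bound had order $e^{4\beta}/M$. The lower bound has a phase transition at $\beta_*=4\log(2/\lambda)=4.418\ldots$, where $\lambda$ is the Laplace limit constant. For small $D\varepsilon$, the most negative gap has order $\varepsilon^2$ when $\beta<\beta_*$ and order $D^2\varepsilon^2$ when $\beta>\beta_*$.
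\end{abstract}

\section{Introduction}

Contrastive learning trains an encoder to give similar features to two augmented views of one sample and dissimilar features to views of independent samples \citep{oord,simclr}. The objective never sees a label, yet the features are usually judged by a classifier. A theory of the method should therefore compare the two losses.

\citet{arora} made such a comparison when the two views are independent given their class. \citet{chaos} and \citet{zhang} replaced independence by \emph{augmentation overlap}: samples of one class are linked by short chains of shared views, and alignment propagates along the chains. Let $\Delta$ be the normalized loss of the mean classifier minus the normalized contrastive loss. The main theorem of \citet[Theorem 10]{zhang} states that, at unit temperature,
\begin{equation}\label{eq:old}
-2D\varepsilon-\frac{D^2\varepsilon^2}{2}-4\sqrt\alpha-\frac{e}{\sqrt M}\ \le\ \Delta\ \le\ 2D\varepsilon+4\sqrt\alpha+\frac e{\sqrt M}.
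\end{equation}
This result comes without matching examples, and it does not cover the lower temperatures used in training. That leaves two questions:
\begin{quote}
\emph{How far apart can the two losses be under augmentation overlap? How does the answer depend on the temperature?}
\end{quote}

At unit temperature we replace \eqref{eq:old} by
\begin{equation}\label{eq:new}
-\frac{\varepsilon^2}{2}\ \le\ \Delta\ \le\ \min\Big\{\frac{D^2\varepsilon^2}{2},1\Big\}+\frac{3}{2M}.
\end{equation}
The lower bound no longer involves the graph. The reason is that the spread of a class enters $\Delta$ twice, with opposite signs. Our main technical result identifies the temperature at which the negative contribution can first exceed the positive one for tight classes. The paper proceeds as follows.
\begin{itemize}
\item In Section~\ref{sec:related} we review earlier bounds, and in Section~\ref{sec:setup} we split $\Delta$ into four terms.
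\item In Section~\ref{sec:neg} we determine the worst-case error from using $M$ negative samples, up to an absolute constant, for every $M$ and every temperature.
\item In Section~\ref{sec:overlap} we prove the cancellation described above and deduce the main result, Theorem~\ref{thm:main}.
\item In Section~\ref{sec:sharp} we give matching examples and show that the critical temperature $1/\beta_*=0.226\ldots$ is exact.
\end{itemize}

\section{Related Work}\label{sec:related}

\head{1) Downstream Guarantees.}
Under conditional independence, \citet{bao} bound the gap by a constant. Without it, the bounds of \citet{chaos}, \citet{zhang} and \citet{chen} contain the square root of an intra-class variance. \citet{discrepancy} bound a supervised loss induced by the contrastive objective in terms of an ``internal discrepancy''. Under label consistency their bound is linear in $\alpha$, but it is still of first order in the distances between features. Our bounds are of second order in these distances. \citet{haochen} study minimizers of a spectral loss, whereas \eqref{eq:old} and our results concern every aligned encoder.

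\head{2) The Number of Negative Samples.}
\citet{wangisola} proved that the normalized contrastive loss converges at rate $O(M^{-1/2})$. The rate $O(1/M)$ at a fixed temperature is already known: for the loss used here, \citet{whiteley} bounds the error by $(e^{2\beta}-1)^2/(8M)$. He also shows that exponential growth in $\beta$ cannot be avoided. Theorem~\ref{thm:neg} lowers $e^{4\beta}$ to the optimal $e^\beta$ and has the right order for all $M$.

\head{3) Tools.}
Bounding an average of inverse degrees through a quadratic form is a device familiar from the Caro--Wei and Motzkin--Straus inequalities. For positive definite kernels, closely related inequalities compare diversity with magnitude and with a Hilbert space norm \citep{meckes,leinster}. We use weighted versions of this device. We also use the exchangeability argument behind the InfoNCE bound on mutual information \citep{poole}. All the versions we need are proved below.

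\section{Problem Setup}\label{sec:setup}

We use the model of \citet{zhang} with an added inverse temperature $\beta>0$. Their case is $\beta=1$.

\head{Data and Encoder.}
A natural sample is drawn at random and augmented twice, independently, to give views $x$ and $x^+$. Any two views of one natural sample form a \emph{positive pair}. Each view has a label $y\in\{1,\dots,K\}$, and each label has probability $1/K$. The encoder $f$ takes values in the unit sphere $\mathbb S^{m-1}$. We write $Z=f(x)$, $Z^+=f(x^+)$ and $\mu_k=\E[Z\mid y=k]$. The negative features $Z_1,\dots,Z_M$ are independent copies of $Z$. By a \emph{model} we mean the data distribution together with the encoder.

\head{Objectives.}
Define
\[
q(z)=\E\, e^{\beta z\cdot Z},\qquad
\hat q(z)=\frac1M\sum_{i=1}^Me^{\beta z\cdot Z_i},\qquad
\tilde q(z)=\frac1K\sum_{k=1}^Ke^{\beta z\cdot\mu_k}.
\]
The normalized contrastive loss and mean cross-entropy loss are
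\[
\Lc(f)=\E\big[-\beta Z\cdot Z^++\log\hat q(Z)\big],\qquad
\Lm(f)=\E\big[-\beta Z\cdot\mu_y+\log\tilde q(Z)\big],
\]
and their gap is $\Delta=\Lm(f)-\Lc(f)$.

\head{Decomposition of the Gap.}
Consider the alignment error, the intra-class variance, the Jensen gap and the sampling bias:
\[
A=\tfrac12\E\|Z-Z^+\|^2,\qquad V=\E\|Z-\mu_y\|^2,\qquad
J=\E\log\frac{q(Z)}{\tilde q(Z)},\qquad B=\E\log\frac{q(Z)}{\hat q(Z)}.
\]
Jensen's inequality gives $q\ge\tilde q$ pointwise and $B\ge0$, so all four are nonnegative. Since the features have unit norm, $\E\, Z\cdot Z^+=1-A$ and $\E\, Z\cdot\mu_y=\E\|\mu_y\|^2=1-V$. Hence
\begin{equation}\label{eq:identity}
\Delta=\beta V-\beta A-J+B.
\end{equation}
This identity takes the place of the Cauchy--Schwarz step that produces the terms $2D\varepsilon$ and $4\sqrt\alpha$ in \eqref{eq:old}. The work that remains is to control $B$ and $J$.

\section{Optimal Bounds for the Negative Samples}\label{sec:neg}

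For one anchor, the summands of $\hat q$ can differ by a factor $e^{2\beta}$. The anchor and the negatives have the same law, however, so few anchors can lie opposite to most of the data. Averaging over the anchor therefore improves the exponent. Put
\[
R_M(\beta)=\min\Big\{\frac{(e^\beta-1)^2}{2M},\ 4\log\Big(1+\frac{e^\beta}{M}\Big)\Big\}.
\]

\begin{theorem}[Bias of Negative Sampling]\label{thm:neg}
Every model satisfies $B\le R_M(\beta)$. Conversely, there is an absolute constant $c>0$ such that, for all $\beta>0$ and $M\ge1$, some model with one natural sample and one view per class has $\Delta=B\ge cR_M(\beta)$.
\end{theorem}

\head{Discussion.}
For $\beta\ge1$, of order $e^\beta/\eta$ negative samples are thus necessary and sufficient to guarantee a small bias $\eta$. Under conditional independence $A=V$, so \eqref{eq:identity} gives $\Delta\le R_M(\beta)$. The examples in Theorem~\ref{thm:neg} are conditionally independent, so this is the optimal order in that setting too.

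\section{From Intra-Class Variance to Augmentation Overlap}\label{sec:overlap}

\subsection{A Cancellation of the Variance Term}

By \eqref{eq:identity}, the spread of the classes cannot lower $\Delta$ as long as $J\le\beta V$. Whether this holds is governed by the constants
\[
\lambda=\max_{t\ge0}\frac{t}{\cosh t}=0.6627\ldots,\qquad \beta_*=4\log\frac2\lambda=4.418\ldots.
\]
The first is the Laplace limit constant \citep{finch}. Since $t/\cosh t<2te^{-t}\le 2/e$ for $t>0$, we have $\beta_*>4$.

To first order, $J$ is the Jensen gap within classes of the convex function
\begin{equation}\label{eq:h}
h(w)=\E\,\frac{e^{\beta w\cdot Z}}{q(Z)},\qquad w\in\mathbb R^m.
\end{equation}
This is the average softmax weight that the anchors give to a point $w$. Its curvature has a bound that depends on neither the data nor the dimension.

\begin{lemma}[Curvature of the Softmax Weight]\label{lem:hess}
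For every law of $Z$ on the sphere and all $w,\xi\in\mathbb R^m$,
\[
\xi^\top\nabla^2h(w)\,\xi\le\lambda\beta\, e^{\beta\|w\|^2/4}\Big(\|\xi\|^2+\frac{3\beta}4(\xi\cdot w)^2\Big).
\]
\end{lemma}

In directions tangent to the sphere the curvature is at most $\lambda\beta e^{\beta/4}$. The term $\beta V$ corresponds to curvature $2\beta$. The two agree at $\beta=\beta_*$.

\begin{theorem}[Jensen Gap]\label{thm:jensen}
Suppose that any two features with the same label are at distance at most $\delta$. Then
\[
J\le\min\Big\{\kappa\beta V,\ \frac{\beta^2\delta^2}8,\ \beta\delta\Big\},
\qquad\text{where}\quad
\kappa=\exp\Big(\frac{\beta-\beta_*}4+\frac{\beta(\beta+2)\delta^2}{16}\Big).
\]
\end{theorem}

The hypothesis always holds with $\delta=2$. If $\beta\le1$, this choice gives $\kappa\le e^{1-\beta_*/4}<1$. Together with \eqref{eq:identity} and Theorem~\ref{thm:neg}, we obtain the following.

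\begin{corollary}[Guarantees without Assumptions on the Data]\label{cor:free}
If $\beta\le1$, every model satisfies
\[
-\beta A\le\Delta\le\beta(V-A)+R_M(\beta).
\]
\end{corollary}

\subsection{Guarantees under Augmentation Overlap}

The bound \eqref{eq:old} rests on three hypotheses. The first is label consistency: $x$ and $x^+$ have different labels with probability at most $\alpha$. We need only the other two, stated in the form in which the proof of \citet{zhang} uses them.

\begin{assumption}[Intra-Class Connectivity]\label{ass:conn}
Any two views with the same label are joined by a chain of at most $D$ positive pairs, where $D\ge1$ is an integer.
\end{assumption}

\begin{assumption}[Alignment]\label{ass:align}
Every positive pair satisfies $\|f(x)-f(x^+)\|\le\varepsilon$, where $\varepsilon\le2$.
\end{assumption}

From now on, set
\[
\theta=2\arcsin(\varepsilon/2),\qquad \phi=\min\{D\theta,\pi/2\},\qquad\delta=\min\{D\varepsilon,2\}.
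\]

\begin{theorem}[Guarantees at Every Temperature]\label{thm:main}
Under Assumptions~\ref{ass:conn} and~\ref{ass:align}, for all $\beta>0$ and $M\ge1$,
\[
\Lc(f)-\frac{\beta\varepsilon^2}2-r\ \le\ \Lm(f)\ \le\ \Lc(f)+\beta(1-\cos\phi)+R_M(\beta),
\]
where $r=\min\{(\kappa-1)_+\,\beta\delta^2/2,\ \beta^2\delta^2/8,\ \beta\delta\}$. In particular, $r=0$ whenever
\begin{equation}\label{eq:sub}
\beta+\tfrac14\beta(\beta+2)\delta^2\le\beta_*.
\end{equation}
Condition \eqref{eq:sub} always holds for $\beta\le1$, and \eqref{eq:new} holds for $\beta=1$.
\end{theorem}

Both sides of \eqref{eq:new} are strictly tighter than those of \eqref{eq:old} for all parameter values, because $\min\{t^2/2,1\}\le t/\sqrt2$ and $3/(2M)<e/\sqrt M$.

\subsection{Further Discussion on the Connectivity Assumption}

\citet{zhang} define their graph on natural samples, joining two samples when they share a view. They call $D$ a radius, and their proof uses it as a bound on the length of a path between any two members of a class. Suppose that the class graphs on natural samples have diameter at most $D_0$. If views keep the label of their natural sample, Assumption~\ref{ass:conn} holds with $D=D_0+1$.

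Suppose instead that a view changes label with probability $\eta$, and keep $D=D_0+1$. Let $\eta_k$ be this probability given $y=k$. Two independent views with label $k$ are joined by $D$ positive pairs, except with probability at most $2\eta_k$. Since $1-z\cdot z'\le2$ on the sphere, formula \eqref{eq:vk} below gives $V\le1-\cos\phi+4\eta$. So the upper bound of Theorem~\ref{thm:main} grows by at most $4\beta\eta$, and by Corollary~\ref{cor:free} the lower bound for $\beta\le1$ does not change. If each natural sample carries the most likely label of its views, then $\eta\le\alpha$, because $1-\max_kp_k\le1-\sum_kp_k^2$ for any probability vector $p$. Under this reading, the term $4\sqrt\alpha$ in the upper bound of \eqref{eq:old} becomes $4\alpha$.

\section{Analysis of Temperature and the Worst-Case Gap}\label{sec:sharp}

Fix $\beta$, $D$ and $\varepsilon\in(0,2]$. Consider all models that satisfy Assumptions~\ref{ass:conn} and~\ref{ass:align} and have $\alpha=0$. As in \eqref{eq:old}, the number of classes and the dimension are unrestricted. Let $\mathsf U_M$ be the supremum of $\Delta$ over these models with $M$ negative samples. Let $\mathsf L$ be the supremum of $-\Delta$ over these models and over $M$.

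\begin{theorem}[Optimal Upper Bound]\label{thm:upper}
With the absolute constant $c$ of Theorem~\ref{thm:neg},
\[
\max\{\beta(1-\cos\phi),\ cR_M(\beta)\}\le\mathsf U_M\le\beta(1-\cos\phi)+R_M(\beta).
\]
In particular, $\mathsf U_M\to\beta(1-\cos\phi)$ as $M\to\infty$.
\end{theorem}

\begin{theorem}[Phase Transition of the Lower Bound]\label{thm:lower}
The quantity $\mathsf L$ has two regimes.
\begin{enumerate}
\item[(a)] \textbf{High temperature.} If \eqref{eq:sub} holds, then
\[
\log\cosh(\beta\varepsilon/24)\le\mathsf L\le\beta\varepsilon^2/2 .
\]
If in addition $\varepsilon\le\sqrt2$ and the restriction $\alpha=0$ is dropped, the supremum equals $\beta\varepsilon^2/2$.
\item[(b)] \textbf{Low temperature.} For every $\beta_1>\beta_*$ there is $c_1>0$, depending only on $\beta_1$, such that for all $\beta\ge\beta_1$,
\[
c_1\min\{\beta^2\delta^2,\beta\delta\}\le\mathsf L\le2\min\{\beta^2\delta^2,\beta\delta\}.
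\]
\end{enumerate}
\end{theorem}

For a fixed $\beta<\beta_*$, condition \eqref{eq:sub} holds once $D\varepsilon$ is below a positive constant. So for fixed $\beta$ and small $D\varepsilon$,
\[
\mathsf L=\Theta(\varepsilon^2)\quad\text{if }\beta<\beta_*,\qquad\qquad
\mathsf L=\Theta(D^2\varepsilon^2)\quad\text{if }\beta>\beta_*.
\]
In particular, $\beta_*$ cannot be replaced by a larger number in \eqref{eq:sub}. Part (b) also shows where a term linear in $D\varepsilon$, as in \eqref{eq:old}, is correct: in the lower bound at low temperature, when $1/\beta\le D\varepsilon\le2$.

\section{Conclusion}

At unit temperature, the two sides of the augmentation overlap bound have optimal orders $\varepsilon^2$ and $\min\{D^2\varepsilon^2,1\}+1/M$. Our upper bound is optimal up to an absolute constant at every temperature, and it is exact as $M\to\infty$. For tight classes, the lower bound begins to depend on the graph at $\beta_*$.

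Two points remain open. We have not found the best constant in the sampling term. We also do not know whether $r$ can be dropped when $1<\beta\le\beta_*$ and $\delta$ is too large for \eqref{eq:sub}. Finally, some of our examples use high dimension, many classes or rare connecting samples, so further assumptions on the data may allow better bounds.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:neg}}

\subsubsection{The Upper Bound}

\begin{proof}
\emph{The first term of $R_M$.} Condition on $Z$ and write $q=q(Z)$ and $W=\hat q(Z)/q$. Then $W$ has mean one and $\min\{W,1\}\ge e^{-\beta}/q$. For all $w>0$,
\[
w-1-\log w\le\frac{(w-1)^2}{2\min\{w,1\}}.
\]
(For $w\ge1$ use Taylor's theorem. For $w\le1$ use $-\log w\le(1/w-w)/2$.) Each summand of $\hat q(Z)$ lies in $[e^{-\beta},e^\beta]$ and has mean $q$, so its variance is at most
\[
(e^\beta-q)(q-e^{-\beta})=q\,(2\cosh\beta-q-1/q)\le q\,e^{-\beta}(e^\beta-1)^2.
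\]
Hence $\E[-\log W\mid Z]\le\frac12qe^\beta\Var(W\mid Z)\le(e^\beta-1)^2/(2M)$.

\emph{The second term of $R_M$.} Put $Z_0=Z$ and $S_i=\sum_{j\ne i}e^{\beta Z_i\cdot Z_j}$, with indices in $\{0,\dots,M\}$. Let $S=S_0=M\hat q(Z)$. Given $Z$, let $Y$ be one more independent copy of a summand of $S$. Exchangeability and $Y\le e^\beta$ give
\[
\frac1{M+1}=\E\Big[\frac{Y}{Y+S}\,\Big|\,Z\Big]\ge q(Z)\,\E\Big[\frac1{e^\beta+S}\,\Big|\,Z\Big].
\]
By Jensen's inequality, $\E[\log(e^\beta+S)\mid Z]\ge\log(Mq(Z))$. Therefore
\begin{equation}\label{eq:B1}
B\le\E\log(1+e^\beta/S).
\end{equation}

Let $d=1+\beta$ and $g_i=1/(d+S_i)$. Define a symmetric matrix by $G_{ii}=d$ and $G_{ij}=e^{\beta Z_i\cdot Z_j}$ for $i\ne j$. Its entries are positive and satisfy $G_{ij}\ge1+\beta Z_i\cdot Z_j$ for all $i,j$. Using $g_ig_j\le(g_i^2+g_j^2)/2$ in the last inequality,
\[
\Big(\sum_ig_i\Big)^2\le\sum_{i,j}g_ig_j(1+\beta Z_i\cdot Z_j)\le\sum_{i,j}g_ig_jG_{ij}\le\sum_ig_i^2(d+S_i)=\sum_ig_i.
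\]
So $\sum_ig_i\le1$, and by symmetry $\E[1/(d+S)]\le1/(M+1)$.

Let $t=e^\beta/M$. We have $1/S\le t$, $d\le e^\beta$ and $d^2\le2e^\beta$. Thus
\[
\E\frac{e^\beta}{d+S}\le t,\qquad
\E\frac dS=\E\Big[\frac d{d+S}\Big(1+\frac dS\Big)\Big]\le\frac{d(1+dt)}M\le t+2t^2.
\]
Finally, $1+e^\beta/S\le(1+e^\beta/(d+S))(1+d/S)$. So \eqref{eq:B1} and Jensen's inequality give
\[
B\le\log(1+t)+\log(1+t+2t^2)\le4\log(1+t).\qedhere
\]
\end{proof}

\subsubsection{The Lower Bound}

\begin{proof}
With one natural sample and one view per class, $A=V=J=0$, so $\Delta=B$.

Suppose that $\beta\le1$. Take two classes with antipodal features. Then $\hat q(Z)/q(Z)=1+X\tanh\beta$, where $X$ is the mean of $M$ independent uniform signs. By symmetry,
\[
B=-\tfrac12\E\log(1-X^2\tanh^2\beta)\ge\frac{\tanh^2\beta}{2M}\ge e^{-2}R_M(\beta),
\]
since $\tanh\beta\ge e^{-\beta}(e^\beta-1)$.

Now suppose that $\beta>1$, and put $a=e^\beta-1>1$. Then $R_M(\beta)\le8\log(1+a/M)$. Take $K$ classes with orthonormal features. We have $q(Z)=1+a/K$ and $\hat q(Z)=1+aN/M$, where $N$ is binomial with parameters $M$ and $1/K$.

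If $a\ge15M$, choose $K=2M$. Since $\log(1+aN/M)\le N\log(1+a/M)$ and $\E N=1/2$,
\[
B\ge\tfrac12\log(1+a/M)-\log2\ge\tfrac14\log(1+a/M).
\]

If $a<15M$, choose $K=\lceil a\rceil\in[2,2a]$. Then $\sigma^2=\Var N\ge M/(4a)\ge1/60$. The fourth central moment of $N$ is at most $\sigma^2+3\sigma^4\le63\sigma^4$. H\"older's inequality gives $(\E|N-\E N|)^2\ge\sigma^2/63$. Since $q(Z)\le2$, the ratio $W=\hat q(Z)/q(Z)$ satisfies $|W-1|\ge a|N-\E N|/(2M)$. As $\E W=1$,
\[
B=\E[W-1-\log W]\ge\tfrac12\E(1-W)_+^2\ge\tfrac18\big(\E|W-1|\big)^2\ge\frac{a}{8064\,M}.
\]
In both cases $B$ is at least an absolute constant times $\log(1+a/M)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hess}}

\begin{proof}
We may assume that $\|\xi\|=1$. Put
\[
U=\sqrt\beta\,(Z-w/2),\qquad u=\xi\cdot U,\qquad b=\sqrt\beta\,(\xi\cdot w)/2 .
\]
Differentiating \eqref{eq:h} gives
\begin{equation}\label{eq:hess}
\xi^\top\nabla^2h(w)\,\xi=\beta\,\E\Big[(u+b)^2\,\frac{e^{\beta w\cdot Z}}{q(Z)}\Big].
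\end{equation}

\emph{Step 1: a weighted inverse-degree inequality.}
Let $F(u)=\sum_na_nu^n$ be a real power series with $0<\|F\|^2:=\sum_nn!\,a_n^2<\infty$. We claim that
\begin{equation}\label{eq:fock}
T:=\E\Big[F(u)^2\,\frac{e^{\beta w\cdot Z}}{q(Z)}\Big]\le e^{\beta\|w\|^2/4}\|F\|^2.
\end{equation}
Let $g=F(u)e^{\beta w\cdot Z/2}/q(Z)$ and $G=g\,e^{\beta w\cdot Z/2}$, so that $T=\E[g^2q(Z)]=\E[GF(u)]$. Primes denote an independent copy. We have $gg'\le(g^2+g'^2)/2$ and
\[
\beta Z\cdot Z'=U\cdot U'+\beta w\cdot(Z+Z')/2-\beta\|w\|^2/4 .
\]
Therefore
\[
T\ge\E\big[gg'e^{\beta Z\cdot Z'}\big]=e^{-\beta\|w\|^2/4}\,\E\big[GG'e^{U\cdot U'}\big].
\]
All variables are bounded, so we may expand the exponential:
\[
\E\big[GG'e^{U\cdot U'}\big]=\sum_n\frac{\|\E[GU^{\otimes n}]\|^2}{n!}\ge\sum_n\frac{(\E[Gu^n])^2}{n!}\ge\frac{(\E[GF(u)])^2}{\|F\|^2}=\frac{T^2}{\|F\|^2}.
\]
The first inequality projects onto the unit tensor $\xi^{\otimes n}$, and the second is Cauchy--Schwarz. This proves \eqref{eq:fock}.

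\emph{Step 2: the choice of $F$.}
By \eqref{eq:hess} and \eqref{eq:fock}, it suffices to find $F$ with $F(u)^2\ge(u+b)^2$ for all real $u$ and $\|F\|^2\le\lambda(1+3b^2)$. The maximum defining $\lambda$ is attained at the positive root $t_*$ of $t\tanh t=1$. We have $t_*<6/5$, because $e^{12/5}>11$. We also have $\lambda\ge1/\cosh1>3/5$.

If $b^2\ge1/2$, take $F(u)=u+b$. Then $\|F\|^2=1+b^2\le\frac35(1+3b^2)$.

If $b^2\le1/2$, put $\omega=\sqrt{t_*}$ and take $F(u)=(\lambda/\omega)\cosh(\omega(u+b))$. The definition of $\lambda$ gives $F(u)\ge|u+b|$. The series $\cosh\omega u$ and $\sinh\omega u$ have no common power of $u$, and their squared norms are $\cosh t_*$ and $\sinh t_*$. Since $\lambda\cosh t_*=t_*$,
\[
\|F\|^2=\frac{\lambda^2}{t_*}\big(\cosh^2(\omega b)\cosh t_*+\sinh^2(\omega b)\sinh t_*\big)\le\lambda\cosh(2\omega b).
\]
Let $p=(2\omega b)^2\le24b^2/5\le12/5$. From $(2n)!\ge2\cdot12^{n-1}$ for $n\ge1$, we get
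\[
\cosh(2\omega b)\le1+\frac{p/2}{1-p/12}\le1+\frac{5p}8\le1+3b^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:jensen}}

\begin{proof}
Let $j(z)=\log(q(z)/\tilde q(z))\ge0$ for a unit vector $z$. Given $y=k$, the variable $X=z\cdot(Z-\mu_k)$ has mean zero and lies in an interval of length at most $\delta$. So $X\le\delta$, and Hoeffding's lemma \citep{hoeffding} gives $\E[e^{\beta X}\mid y=k]\le e^{\beta^2\delta^2/8}$. Averaging over the classes,
\[
j(z)\le\min\{\beta^2\delta^2/8,\ \beta\delta\}.
\]
This proves the last two bounds. Moreover, $j\le2\sinh(j/2)=e^{j/2}(1-e^{-j})$. By Fubini's theorem,
\begin{equation}\label{eq:Jh}
J\le e^{\beta^2\delta^2/16}\,\E\,\frac{q(Z)-\tilde q(Z)}{q(Z)}=e^{\beta^2\delta^2/16}\,\E\big[h(Z)-h(\mu_y)\big].
\end{equation}

Fix a class $k$, and write $\E_k$ for expectation given $y=k$. The function $h$ is still the one defined from the full law of $Z$. Put
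\[
\xi=Z-\mu_k,\qquad v=\E_k\|\xi\|^2,\qquad \zeta=1-Z\cdot\mu_k,\qquad w_s=\mu_k+s\xi\quad(0\le s\le1).
\]
The variable $\zeta$ is the average of $\|Z-Z'\|^2/2$ over an independent feature $Z'$ of class $k$. Thus $0\le\zeta\le\delta^2/2$ and $\E_k\zeta=v$. From $\xi\cdot Z=\zeta$ and $\xi\cdot\mu_k=v-\zeta$ we obtain $\xi\cdot w_s=sv+(2s-1)(\zeta-v)$. Hence
\[
\int_0^1(1-s)\,\E_k(\xi\cdot w_s)^2\,ds=\frac{v^2}{12}+\frac{\E_k(\zeta-v)^2}6\le\frac{\E_k\zeta^2}6\le\frac{v\delta^2}{12}.
\]
We have $\E_k\xi=0$ and $\|w_s\|\le1$. Taylor's formula and Lemma~\ref{lem:hess} give
\[
\E_kh(Z)-h(\mu_k)=\int_0^1(1-s)\,\E_k\big[\xi^\top\nabla^2h(w_s)\xi\big]\,ds
\le\frac{\lambda e^{\beta/4}}2\Big(1+\frac{\beta\delta^2}8\Big)\beta v .
\]
Now average over $k$ and substitute in \eqref{eq:Jh}. Since $\lambda e^{\beta/4}/2=e^{(\beta-\beta_*)/4}$ and $1+\beta\delta^2/8\le e^{\beta\delta^2/8}$, we get $J\le\kappa\beta V$.
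\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The features of a positive pair are at distance at most $\varepsilon$ and at angle at most $\theta$. By Assumption~\ref{ass:conn} and the triangle inequality, two features of one class are at distance at most $\delta$ and at angle at most $D\theta$. For independent features $Z,Z'$ of class $k$,
\begin{equation}\label{eq:vk}
\E_k\|Z-\mu_k\|^2=1-\|\mu_k\|^2=\E_k[1-Z\cdot Z']=\tfrac12\E_k\|Z-Z'\|^2.
\end{equation}
This quantity is at most $\min\{1,\delta^2/2\}$, and it is at most $1-\cos D\theta$ when $D\theta\le\pi/2$. So $V\le1-\cos\phi$. The upper bound follows from \eqref{eq:identity} and Theorem~\ref{thm:neg}.

For the lower bound, \eqref{eq:identity} gives $\Delta\ge-\beta\varepsilon^2/2-(J-\beta V)$. Theorem~\ref{thm:jensen} and $V\le\delta^2/2$ give $J-\beta V\le r$. Condition \eqref{eq:sub} says exactly that $\kappa\le1$. For $\beta\le1$ its left side is at most $4<\beta_*$. Finally, \eqref{eq:new} follows from $V\le\min\{1,\delta^2/2\}$ and $(e-1)^2<3$.
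\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

The following lemma turns a configuration of features into a model.

\begin{lemma}\label{lem:realize}
Let $P_1,\dots,P_K$ be finitely supported laws on a unit sphere. Suppose that each support has angular diameter less than $\phi$. Compute $V$, $J$ and $B$ with $P_k$ as the law of class $k$. For each $M$, there are models with $\alpha=0$ that satisfy Assumptions~\ref{ass:conn} and~\ref{ass:align} and whose gaps converge to $\beta V-J+B$.
\end{lemma}

\begin{proof}
Let $\phi'<\phi$ bound the angular diameters. Any two convex combinations of support points of $P_k$ have norm at most one and inner product at least $\cos\phi'>0$. Their normalizations therefore form a compact set $C_k$ of angular diameter at most $\phi'$. This set contains the shortest arc between any two of its points.

Choose $\eta>0$ with $\phi'/D+2\eta\le\theta$. Let $N_k\subset C_k$ be a finite set that contains the support of $P_k$ and comes within angle $\eta$ of every point of $C_k$. Given two points of $N_k$, divide the arc between them into $D$ equal parts and move each division point to a nearest point of $N_k$. This gives a chain of at most $D$ steps, each of angle at most $\theta$.

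The views are the pairs $(k,z)$ with $z\in N_k$. Such a view has label $k$ and feature $z$. For all $z,z'\in N_k$ at angle at most $\theta$, including $z=z'$, create a natural sample whose two equally likely augmentations are $(k,z)$ and $(k,z')$. Give the sample with $z'=z$ the weight $(1-\sigma)P_k(z)/K$. Spread a further weight $\sigma/K$ evenly over all samples of class $k$.

For $0<\sigma<1$ the classes are balanced, $\alpha=0$, and both assumptions hold. As $\sigma\to0$, we have $A\to0$ and the law of class $k$ tends to $P_k$. The quantities $V$, $J$ and $B$ are continuous in the finitely many weights, so \eqref{eq:identity} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Theorems~\ref{thm:neg} and~\ref{thm:main}, it remains to show that $\mathsf U_M\ge\beta(1-\cos\phi)$. We spread each class over orthogonal directions, an idea also used in the tightness example of \citet{discrepancy}.

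Fix $\rho\in(\cos\phi,1)$ and orthonormal vectors $w,n_1,\dots,n_N$. Let $P_1=P_2$ be uniform on the points $\sqrt\rho\,w+\sqrt{1-\rho}\,n_i$. Then $V=(1-\rho)(1-1/N)$. On the support, $\tilde q\ge e^{\beta\rho}$ and $q\le e^{\beta\rho}+e^\beta/N$, so $J\to0$ as $N\to\infty$. Since $B\ge0$, Lemma~\ref{lem:realize} gives $\mathsf U_M\ge\beta(1-\rho)$. Let $\rho$ decrease to $\cos\phi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection{The Upper Bounds}

\begin{proof}
The upper bound in (a) is part of Theorem~\ref{thm:main}, which allows any $\alpha$. For (b), we have $\varepsilon\le\delta\le2$ and $\beta>4$. So $\beta\varepsilon^2/2$ and $r$ are each at most $\min\{\beta^2\delta^2,\beta\delta\}$.
\end{proof}

\subsubsection{The Lower Bounds}

\begin{proof}
We let $M\to\infty$ throughout, so that $B\to0$ by Theorem~\ref{thm:neg}. The vectors $w,\xi,n_1,n_2,\dots$ are orthonormal. We use two configurations, in which every class has at most two points, at distance $2s$. If $s\le\delta/8$, their angle is at most $\pi s<\pi\delta/4\le\phi$. In that case Lemma~\ref{lem:realize} gives $\mathsf L\ge J-\beta V$.

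\emph{The first configuration.}
Let $s=\sin\gamma\le1/4$ with $0<\gamma<\pi/2$. Let class $k$ be uniform on the two points
\[
\cos(\pi/4\pm\gamma)\,w+\sin(\pi/4\pm\gamma)\,n_k .
\]
Then $V=s^2$. The $w$-coordinates of the features are $(\cos\gamma\mp s)/\sqrt2\ge1/2$. As $K\to\infty$, the contribution of the anchor's own class to $q$ and $\tilde q$ vanishes. For an anchor with $w$-coordinate $a$, the ratio $q/\tilde q$ therefore tends to $\cosh(\beta as/\sqrt2)$. Hence
\begin{equation}\label{eq:cone}
\lim_{K\to\infty}J\ge\log\cosh(\beta s/3).
\end{equation}

\emph{Part (a).}
Take $s=\varepsilon/8$ in the first configuration. Give each class a single natural sample whose equally likely views have these two features. Both assumptions hold, $\alpha=0$ and $A=V$. So $-\Delta\to J$, and \eqref{eq:cone} gives the claim.

If label errors are allowed and $\varepsilon\le\sqrt2$, take one natural sample with $K$ equally likely views. Give them distinct labels and the features $\sqrt{1-\varepsilon^2/2}\,w+\varepsilon n_k/\sqrt2$. Both assumptions hold, $V=J=0$ and $A=(1-1/K)\varepsilon^2/2$. Let $K\to\infty$.

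\emph{Part (b) for $\beta\ge45$.}
Take $s=\delta/90\le1/45$ in the first configuration, and put $H=\min\{\beta^2s^2,\beta s\}$. We have $\log\cosh t\ge\frac25\min\{t^2,t\}$ for $t\ge0$. Indeed, $\log\cosh t\ge t^2/2-t^4/12$ covers $t\le1$, and convexity covers $t\ge1$. So the right side of \eqref{eq:cone} is at least $2H/45$, while $\beta V=\beta s^2\le H/45$. Hence
\[
\mathsf L\ge\frac{H}{45}\ge\frac{\min\{\beta^2\delta^2,\beta\delta\}}{45\cdot90^2}.
\]

\emph{Part (b) for $\beta_1\le\beta\le45$.}
The second configuration asymptotically attains the bound of Lemma~\ref{lem:hess}. Let $t_*$ be as in the proof of that lemma, and put $a=\sqrt{t_*/\beta}$, so that $a^2<3/4$. Let $K\ge3$ be odd. For $k<K$, class $k$ is the single point
\[
z_k=\tfrac12w+(-1)^ka\,\xi+\sqrt{3/4-a^2}\;n_k .
\]
Class $K$ is uniform on the two points $\sqrt{1-s^2}\,w\pm s\xi$. Then $V=s^2/K$. For distinct $k,l<K$ we have $\beta z_k\cdot z_l=\beta/4+(-1)^{k+l}t_*$. Thus, for every $k<K$,
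\begin{align*}
q(z_k)&\le e^{\beta/4}\cosh t_*+2e^\beta/K,\\
q(z_k)-\tilde q(z_k)&=\frac1Ke^{\beta\sqrt{1-s^2}/2}\big(\cosh(\beta as)-1\big)\ge\frac{\beta t_*s^2}{2K}\,e^{\beta\sqrt{1-s^2}/2}.
\end{align*}
At every anchor, $\log(q/\tilde q)\ge(q-\tilde q)/q\ge0$. Therefore
\[
\frac J{\beta V}\ge\frac{K-1}K\cdot\frac{t_*\,e^{\beta\sqrt{1-s^2}/2}}{2e^{\beta/4}\cosh t_*+4e^\beta/K}.
\]
As $K\to\infty$ and $s\to0$, the right side tends to $\lambda e^{\beta/4}/2=e^{(\beta-\beta_*)/4}$, uniformly for $\beta\in[\beta_1,45]$. This limit is at least $e^{(\beta_1-\beta_*)/4}>1$. So there are $K$, $s_0\in(0,1/4]$ and $c'>0$, depending only on $\beta_1$, such that $J-\beta V\ge c's^2$ for all $0<s\le s_0$ and all $\beta$ in this range. Taking $s=s_0\delta/2$, which is at most $s_0$ and at most $\delta/8$, we obtain
\[
\mathsf L\ge\frac{c's_0^2}{4}\,\delta^2\ge\frac{c's_0^2}{4\cdot45^2}\,\beta^2\delta^2 .
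\]
The two ranges of $\beta$ together prove (b).
\end{proof}

\end{document}
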